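# The Price of Conserving Rating Points in a League with Turnover

Claude

*Autonomous unpublished manuscript*

Abstract — **Two things are commonly asked of a dynamic rating system. The winner should gain what the loser loses, and a game between correctly rated players should change neither rating on average. We determine what it costs to have both when players come and go. In our league, strengths are fixed and bounded, pairings are random, and a fraction $1/G$ of the players is replaced after each round by newcomers with independent, unbiased rating errors of size $s\le1$. We assume that $s^2G$ is large. The least attainable mean-square rating error, measured by its root mean square over time, has order exactly $(s/G)^{2/3}$. For the plain time average the same holds up to a factor $(\log G)^{2/3}$. The lower bounds apply even to a referee who knows the true strengths. The upper bound is attained by an explicit rule whose K-factor is a product of two experience factors and a function of the rating gap. If either requirement is dropped, the time-averaged error can be reduced to $O(\log(s^2G)/G)$.** *Keywords* — Rating systems, Elo, K-factor, zero-sum updates, pairwise comparison.

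Contents

1. Introduction
2. A League with Births and Deaths
3. A Lower Bound for Every Fair, Conservative System
4. A System that Attains the Bound
5. Giving Up One of the Principles
6. Conclusions: What a League Designer Must Choose
7. References

## 1 Introduction

Suppose a beginner beats a veteran. Under Elo's system [Elo78] with a single K-factor, some points pass from the veteran to the beginner and the total is unchanged. Under Glicko [Glic99], the beginner gains a great deal and the veteran loses little, because much less was known about the beginner. The second response is better statistics, but it creates points from nothing.

### 1.1 *Two design principles*

Smith [Smit94] insists on two principles. A system is *conservative* if each game preserves the sum of the two ratings. It is *fair* if the expected change in each rating is zero at the odds which the ratings predict. Fairness is the "principle of no incentives" of Good [Good55]. Together, the principles make each game a bet at the posted odds, and the designer chooses only the stake.

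Smith also models the births and deaths of players, and tunes the stake to the typical career length $G$. In his §8.2 he suggests a stake proportional to $(G_1G_2)^{-1/3}$ for players who have played $G_1$ and $G_2$ games. This raises a question: **how accurate can the best fair, conservative system be, and do the principles cost anything?**

### 1.2 *Why there should be a price*

The following estimate is only motivation. Let newcomers have errors of size $s$ and play for stake $k$, and let veterans play one another for stake $h$. A newcomer needs about $1/k$ games to settle, so newcomers contribute $s^2/(kG)$ to the mean-square error. Each of them passes a total variance of about $k$ to his opponents. Veterans shed this at rate $h$, which leaves $k/(Gh)$, and their own games add $h$. The sum
$$\frac{s^2}{kG}+\frac{k}{Gh}+h$$
is smallest when $h\approx(s/G)^{2/3}$ and $k\approx s\sqrt h$, and then has order $(s/G)^{2/3}$. The main task is to show that no cleverer scheme escapes this tradeoff.

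### 1.3 *Earlier work*

Aldous [Aldo17] studied Elo ratings as a Markov chain. Cortez and Tossounian [Cort24] proved that their stationary error is $O(\sqrt K)$ for small K-factor $K$. Olesker-Taylor and Zanetti [Oles24] analyzed time-averaged ratings, and Zanetti [Zane26] allowed the strengths to drift. Szczecinski [Szcz26] discusses the tradeoff between variance and convergence speed. These works analyze given update rules. Our question requires a bound valid for all rules, in a league whose membership changes.

The closest axiomatic work is by Bodwin and Zhang [Bodw22]. They study memoryless systems obeying the same two principles, and describe them as bets. Their impossibility theorem concerns the choice of opponents rather than accuracy. I know of no earlier lower bound on the accuracy lost to the two principles.

### 1.4 *Plan of this report*

§2 defines the league and two long-run measures of its mean-square error: the time average $\mathcal E_1$, and the root mean square over time $\mathcal E_2\ge\mathcal E_1$. Under the assumptions listed there we prove the following.

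| Class of systems | Result | Where |
|---|---|---|
| One constant stake | all have $\mathcal E_1\ge c\,s/\sqrt G$ | Theorem 1 |
| Fair and conservative | all have $\mathcal E_2\ge c\,(s/G)^{2/3}$ and $\mathcal E_1\ge c\,(s/(G\log G))^{2/3}$ | Theorem 2 |
| Fair and conservative | one has $\mathcal E_2\le C\,(s/G)^{2/3}$ | Theorem 5 |
| Only fair, or only conservative | one of each has $\mathcal E_1\le C\log(s^2G)/G$ | Theorem 6 |

§6 draws the practical conclusions and says what remains open.

## 2 A League with Births and Deaths

### 2.1 *Players and rounds*

Player $i$ has a fixed strength $S_i$, a rating $R_i$, and an *error* $e_i=R_i-S_i$. He beats player $j$ with probability $\mathrm{wp}(S_i-S_j)$, independently of other games. The function $\mathrm{wp}:\mathbf R\to(0,1)$ is continuously differentiable, with
$$\mathrm{wp}(x)+\mathrm{wp}(-x)=1,\qquad 0<\mathrm{wp}'(x)\le L.$$
The logistic and normal curves both qualify.

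There are $N=bG$ players, where $b$ and $G$ are positive integers and $N$ is even. A *round* has three steps.

1. The players are paired uniformly at random, each pair plays a game, and the ratings are updated.
2. The referee may add one common constant to all ratings.
3. A uniformly random set of $b$ players retires, and $b$ newcomers enter.

Thus the mean career lasts $G$ games. Step 2 changes no prediction. It accommodates measures against inflation such as that of [Smit94, §8.3].

A newcomer has strength $S$ and entry rating $S+\eta$. The pairs $(S,\eta)$ are identically distributed, and independent of one another and of the past. For some $B\ge1$ and $0<s\le1$ we assume
$$|S|\le B,\qquad \mathbf E\eta=0,\qquad \mathbf E\eta^4\le Bs^4,\qquad \mathrm{Prob}(|\eta-a|\ge s/B)\ge 1/B\ \text{ for all real }a. \tag{1}$$
Starting everyone at the population mean is covered by $s=1$ and a suitable $B$, provided that the strengths are not all equal. Smaller $s$ models a preliminary assessment.

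A player's *experience* $g$ starts at 0 and increases by 1 each round. The $N$ founders are drawn like newcomers, and $b$ of them are assigned each nominal experience $0,\dots,G-1$. Consequently **at most $b$ players ever share the same experience.**

### 2.2 *Rating systems*

Let $\xi_{ij}$ be 1 if $i$ beats $j$, and 0 otherwise. A fair update has the form
$$R_i\leftarrow R_i+K_i\,[\xi_{ij}-\mathrm{wp}(R_i-R_j)], \tag{2}$$
where the *stakes* $K_i$ are chosen before the games of the round. It is conservative when opponents have equal stakes.

In Theorem 2 the stakes may be arbitrary real numbers. They may depend on the entire past, the current pairing, private coin flips, and the true strengths of the current players. The systems we construct use only results, experience and entry ratings, together with the parameters $\mathrm{wp},B,s,G$.

### 2.3 *Measuring the noise*

Write $\langle\cdot\rangle$ for an average over the league. For an expression with two indices, it means the average over ordered pairs $i\ne j$. This is the expected league average when $j$ is $i$'s random opponent. Put
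$$m=\langle e\rangle,\qquad \varepsilon=\langle(e-m)^2\rangle .$$
So $\varepsilon$ is Smith's global error figure per player, with the irrelevant common offset removed. We will often use
$$2\varepsilon\le\langle(e_i-e_j)^2\rangle\le4\varepsilon,\qquad \langle F_iH_j\rangle\le2\langle F\rangle\langle H\rangle\quad(F,H\ge0).$$
A subscript $t$ marks the start of round $t$. A superscript $+$ marks the moment just after the games. Define
$$\mathcal E_1=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf E\varepsilon_t,\qquad \mathcal E_2=\limsup_{T\to\infty}\Big(\frac1T\sum_{t<T}\mathbf E\varepsilon_t^2\Big)^{1/2}.$$

Throughout, $c$ and $C$ denote positive constants depending only on $\mathrm{wp}$ and $B$. **All theorems assume the model above and $s^2G\ge C_0$**, for a sufficiently large constant $C_0$ of this kind. In particular $G$ is large. We put $p_0=\mathrm{wp}(-2B-4)$.

### 2.4 *What a constant stake can do*

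**Theorem 1** *If every game has the same stake $K$, then $\mathcal E_1\ge c\,s/\sqrt G$.*

**Proof.** Let $p$ and $q$ be the true and predicted probabilities that $i$ beats $j$, and let $d=e_i-e_j$. The expected change in $e_i^2+e_j^2$ is
$$2Kd(p-q)+2K^2\mathbf E(\xi_{ij}-q)^2\ge-2L|K|d^2+p_0K^2.$$
Since $m$ is unchanged, $\mathbf E\varepsilon^+\ge(1-4L|K|)\mathbf E\varepsilon+p_0K^2/2$.

Now write $\varepsilon=\sum_{i,j}(e_i-e_j)^2/(2N^2)$. A given pair survives step 3 with probability at least $1-2/G$. By (EQ 1), the pairs consisting of a newcomer and a survivor contribute at least $cs^2/G$ in expectation. Hence
$$\mathbf E\varepsilon_{t+1}\ge\mathbf E\varepsilon_t-(4L|K|+2/G)\,\mathbf E\varepsilon_t+c(K^2+s^2/G).$$
If $\mathcal E_1<\infty$, then $\mathbf E\varepsilon_T/T\to0$ along a subsequence. Summing over $t<T$ gives $\mathcal E_1\ge c(K^2+s^2/G)/(|K|+1/G)$. This is at least $cs/\sqrt G$, because $1/G\le s/\sqrt G$. □

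Smith's estimates [Smit94, EQ 94–95] predict a mean-square error of order $G^{-2/3}$ for a well-tuned constant stake. In our model that is too optimistic. His EQ 81 scales the root-mean-square error by the fraction of unsettled players, rather than by its square root. Curiously, his exponent turns out to be the right one for the best of all fair, conservative systems.

## 3 A Lower Bound for Every Fair, Conservative System

**Theorem 2** *Every fair, conservative system, even one whose referee knows the true strengths, satisfies*
$$\mathcal E_2\ge c\Big(\frac sG\Big)^{2/3},\qquad \mathcal E_1\ge c\Big(\frac s{G\log G}\Big)^{2/3}.$$

The idea is to follow absolute error instead of squared error. Newcomers bring it in at rate $s/G$. Fair bets can remove it only through the gap between true and predicted odds, and in an accurate league that gap is small. As in Tanaka's formula, we weigh this drift against the spreading caused by the randomness of the bet.

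### 3.1 *One game*

Put $\theta=p_0^2/4$, and let $0<\delta\le\theta/4$ satisfy $1+1/\delta\le G$. Let $f$ be either of the functions
$$f_1(t)=(\delta+t)\log G,\qquad f_2(t)=(\delta+t)^2/\delta\qquad(t\ge0).$$
In both cases $f$ is increasing, $f(t)/(\delta+t)^2$ is nonincreasing, $f(t)\ge\delta+t$, and $\int_0^1dt/f(t)\le1$.

Define an even, continuous function $\chi$ as follows. On $[-1,1]$ it solves
$$\chi''(t)=\frac\theta2\Big(1+\frac1{f(|t|)}\Big),\qquad\chi(0)=\chi'(0)=0.$$
It is linear on $[1,2]$ and zero on $[2,\infty)$. Then $\chi$ is nonnegative and $\theta$-Lipschitz. Put
$$\varphi(t)=\sqrt{\delta^2+t^2}+\chi(t).$$
This function is 2-Lipschitz, and $\max(\delta,|t|)\le\varphi(t)\le\delta+2|t|$.

Consider one game and any real $a$. Let $x$ and $y$ be the two players' values of $e-a$, labelled so that $|x|\le|y|$. The first player receives $D=K(\xi-q)$, where $q$ is his predicted win probability and $\mathbf E\xi=p$ is the true one. Let
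$$\Delta=\varphi(x+D)+\varphi(y-D)-\varphi(x)-\varphi(y).$$

**Lemma 3** *There is a constant $\beta_0>0$ such that, for every real stake $K$ and $0<\beta\le\beta_0$,*
$$\mathbf E\exp(-\beta\Delta)\le\exp\big(C\beta\,y^2f(|x|)\big).$$

**Proof.** Put $r=\delta+|x|\le f(|x|)$. We always have $|D|\le|K|$ and $|\Delta|\le4|K|$. If $\beta|\Delta|\le1$ for both results, then
$$\mathbf E\exp(-\beta\Delta)\le1-\beta\,\mathbf E\Delta+16\beta^2K^2. \tag{3}$$

*Case 1: $|y|\ge2$.* Here $\varphi(y)\le\delta+|y|$, while $\varphi(x+D)+\varphi(y-D)\ge|x+y|\ge|y|-|x|$. So $\Delta\ge-3r\ge-y^2f(|x|)$.

In the remaining cases $|y|<2$. Then $p$ and $q$ lie in $[p_0,1-p_0]$, and hence $|D|\ge p_0|K|$.

*Case 2: $|K|\ge r/\theta$.* For either result,
$$\Delta\ge|x+D|+|y-D|-|x|-|y|-2\delta-2\theta|K|\ge-2r-2\theta|K|\ge-4\theta|K|.$$
With probability at least $p_0$ we have $Dy\le0$. Then $|x+D|+|y-D|\ge|y|-|x|+2|D|$, which improves the bound by $2p_0|K|$. Thus $\mathbf E\Delta\ge p_0^2|K|$.

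If $|K|\le7/p_0$ and $\beta_0$ is small, the right side of (EQ 3) is at most 1. If $|K|>7/p_0$, then $\Delta\ge0$ for both results, since each new value of $\varphi$ is at least 5 and each old value is at most 5.

*Case 3: $|K|<r/\theta$ and $|y|\ge\theta/4$.* Then $\Delta\ge-4r/\theta\ge-64\theta^{-3}y^2f(|x|)$.

*Case 4: $|K|<r/\theta$ and $|y|<\theta/4$.* Now $|K|<1/2$, so all arguments of $\varphi$ lie in $[-1,1]$, where $\varphi$ is convex. For $t$ between $x$ and $x+D$ we have $\delta+|t|\le2r/\theta$, and hence $f(|t|)\le4\theta^{-2}f(|x|)$. Also $|\mathbf ED|=|K||p-q|\le2L|K||y|$. Taylor's theorem at $x$ and convexity at $y$ give
$$\mathbf E\Delta\ge-8L|K||y|+\frac{\theta^3p_0^2K^2}{16f(|x|)}+\frac{\theta p_0^2K^2}4 .$$
For small $\beta_0$ the last term is at least $16\beta K^2$. The first two terms sum to at least $-Cy^2f(|x|)$, whatever $K$ is. Apply (EQ 3). □

### 3.2 *One round*

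Let $\beta=1/(N\delta)$, and suppose that $\beta\le\min(\beta_0,1)$. Define
$$\Phi(a)=\langle\varphi(e-a)\rangle,\qquad Z=\frac1\delta\int_{-\infty}^\infty\exp(-\Phi(a)/\delta)\,da .$$
Step 2 does not change $Z$. Since $|a-m|\le\Phi(a)\le\delta+2\sqrt\varepsilon+2|a-m|$, we have
$$\exp(-1-2\sqrt\varepsilon/\delta)\le Z\le2. \tag{4}$$

**Lemma 4** *If $\Phi>0$, $\Gamma\ge0$ and $0\le\ell\le\Phi$, then*
$$\min\{\exp((\Gamma-\Phi)/\delta),\ \exp(-\ell/\delta)\}-\exp(-\Phi/\delta)\le\frac{2\Gamma}\Phi\exp\Big(-\frac\ell{4\delta}\Big).$$

**Proof.** If $\Gamma\ge\Phi/2$, use the second entry of the minimum. Otherwise the left side is at most $(\Gamma/\delta)\exp(-\Phi/(2\delta))$, and $(\Phi/\delta)\exp(-\Phi/(4\delta))\le2$. □

We now follow $Z$ through a round.

*Games.* Fix $a$, and condition on the past, the pairing and the stakes. Write $j(i)$ for the opponent of $i$. The results are independent, so Lemma 3 gives
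$$\mathbf E\exp(-\Phi^+(a)/\delta)\le\exp((\Gamma-\Phi(a))/\delta),\qquad\Gamma=\frac CN\sum_i(e_i-a)^2f(|e_{j(i)}-a|).$$
Games conserve $m$, so also $\Phi^+(a)\ge|a-m|$. Thus Lemma 4 applies with $\ell=|a-m|$.

The quantity $\Gamma$ does not involve the stakes. Put $v=\varepsilon+(a-m)^2$. Averaging over the pairing gives $\mathbf E\Gamma\le Cv\langle f(|e-a|)\rangle$. For $f_1$ the last average is at most $2\Phi(a)\log G$. For $f_2$ it is at most $2\delta+2v/\delta$, and we use $\Phi(a)\ge\delta$. So
$$\frac{\mathbf E\Gamma}{\Phi(a)}\le Cv\log G\quad\text{for }f_1,\qquad\frac{\mathbf E\Gamma}{\Phi(a)}\le C\Big(\delta^2+\frac{v^2}{\delta^2}\Big)\quad\text{for }f_2.$$
Integrate against $\exp(-|a-m|/(4\delta))\,da/\delta$. The expected increase of $Z$ is at most $CH$, where
$$H=(\delta^2+\varepsilon)\log G\quad\text{for }f_1,\qquad H=\delta^2+\varepsilon^2/\delta^2\quad\text{for }f_2. \tag{5}$$

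*Retirements.* Delete the retiring players' terms from $\Phi(a)$, keeping the denominator $N$. This subtracts an amount $\Gamma$ with $\mathbf E\Gamma=\Phi(a)/G$. Let $M$ be a median of the errors just before the retirements. At least $N/2-b\ge N/4$ survivors have $|e_i-a|\ge|M-a|$. So Lemma 4 applies with $\ell=|M-a|/4$. After integration, the expected increase of $Z$ is at most $C/G$.

*Arrivals.* For each $a$, a newcomer multiplies the integrand of $Z$ by the independent factor $\exp(-\beta\varphi(\eta-a))$. By (EQ 1), its mean is at most
$$1-\frac{1-\exp(-\beta s/B)}B\le\exp\Big(-\frac{\beta s}{2B^2}\Big).$$
The $b$ arrivals therefore multiply the expectation of $Z$ by at most $\exp(-\rho)$, where $\rho=s/(2B^2G\delta)$.

Combining the three estimates,
$$(1+\rho)\,\mathbf EZ_{t+1}\le\mathbf EZ_t+C\,\mathbf EH_t+C/G. \tag{6}$$

### 3.3 *Proof of Theorem 2*

For $\mathcal E_1$ take $f=f_1$ and $n=\log G$. For $\mathcal E_2$ take $f=f_2$ and $n=1$. Put
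$$\delta=c_1\Big(\frac s{nG}\Big)^{1/3},$$
where $c_1\le\theta/4$ is a small constant. Since $s^2G\ge1$, we have $c_1G^{-1/2}n^{-1/3}\le\delta\le c_1s$. So the conditions on $\delta$ and $\beta$ hold once $C_0$ is large in terms of $c_1$.

Suppose the error measure in question is at most $\delta^2$. In either case $\mathcal E_1\le\delta^2$. By (EQ 4) and Jensen's inequality, the time averages of $\mathbf EZ_t$ have lower limit at least $\exp(-3)$. By (EQ 5), those of $\mathbf EH_t$ have upper limit at most $2n\delta^2$. Since $Z$ is bounded, averaging (EQ 6) over time yields
$$\frac s{G\delta}\le C\Big(n\delta^2+\frac1G\Big)\le C(c_1^3+c_1)\frac s{G\delta}.$$
Here $C$ does not depend on $c_1$, so this is false for small $c_1$. □

## 4 A System that Attains the Bound

### 4.1 *Undoing the saturation of* wp

A large error is corrected slowly, because $\mathrm{wp}$ flattens out. Smith's update class [Smit94, EQ 68] lets the stake depend on the rating gap, and we use this freedom. With $x=R_i-R_j$ and $d=e_i-e_j$, put
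$$U_{ij}=(1+|x|)\,[\xi_{ij}-\mathrm{wp}(x)]=-U_{ji}.$$
Since $|x-d|\le2B$, the quantities $1+|x|$ and $1+|d|$ are within a constant factor of each other. For $d\ne0$, the quotient $[\mathrm{wp}(x)-\mathrm{wp}(x-d)]/d$ lies between $c/(1+|d|)$ and $C/(1+|d|)$. Hence there are constants $0<\lambda\le\Lambda$ such that, given the current state,
$$\mathbf EU_{ij}=-\lambda_{ij}(e_i-e_j),\qquad\lambda\le\lambda_{ij}=\lambda_{ji}\le\Lambda,\qquad|U_{ij}|\le C(1+|e_i-e_j|). \tag{7}$$

### 4.2 *The product rule*

For constants $A\ge1$ and $0<\kappa,\gamma\le1$, define
$$\delta=A\Big(\frac sG\Big)^{1/3},\qquad z(g)=\frac s{1+\gamma s\delta g},\qquad u(g)=\delta+z(g).$$
Write $u_i$ and $z_i$ for the values at player $i$'s experience. Both players in a game use the stake
$$K=\kappa\,u_i\,u_j\,(1+|R_i-R_j|). \tag{8}$$
No common shifts are made. This system is fair and conservative.

**Theorem 5** *For suitable constants $\kappa,\gamma,A$, the system (EQ 8) has $\mathcal E_2\le C(s/G)^{2/3}$.*

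**Proof.** Put $\tau=\lambda/(768\Lambda)$. We will choose $\kappa$, then $\gamma$, then $A$ with $2/(\gamma A^3)\le\tau^2$, and finally $C_0\ge A^3$. Then $\delta\le s$ and $\delta\le u\le2$. At most $b$ players share an experience, so
$$\langle z^2\rangle\le\frac1G\sum_{g\ge0}z(g)^2\le\frac{2s}{\gamma\delta G}\le\tau^2\delta^2,\qquad\langle u^2\rangle\le4\delta^2.$$
Define
$$y_i=e_i/u_i,\qquad V=\langle uy^4\rangle,\qquad X=\langle u^2y^4\rangle.$$
By (EQ 7) these have finite expectations at every time. The Cauchy–Schwarz inequality gives
$$\varepsilon\le\langle e^2\rangle\le2\delta\sqrt X. \tag{9}$$
It therefore suffices to bound the time average of $\mathbf EX_t$ by $C\delta^2$. Until $\kappa$ and $\gamma$ are fixed, the constants $C$ do not depend on $\kappa,\gamma,A$.

*Games: the first-order term.* With experiences held fixed, $y_i^+=y_i+\kappa u_jU_{ij}$. We use
$$(y+w)^4\le y^4+4y^3w+8y^2w^2+3w^4. \tag{10}$$
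By (EQ 7) and symmetry, the term linear in $w$ contributes
$$I=-2\kappa\big\langle\lambda_{ij}\,u_iu_j(y_i^3-y_j^3)(e_i-e_j)\big\rangle$$
to the expected change in $V$. Substitute $e_i-e_j=\delta(y_i-y_j)+z_iy_i-z_jy_j$. This gives $u_iu_j(y_i^3-y_j^3)(e_i-e_j)=P_{ij}-Q_{ij}$, where
$$P_{ij}=u_iu_j\big[\delta(y_i^3-y_j^3)(y_i-y_j)+z_iy_i^4+z_jy_j^4\big]\ge0,$$
$$Q_{ij}=u_iu_j\big[z_iy_iy_j^3+z_jy_jy_i^3\big].$$

For $Q$, Hölder's inequality and (EQ 9) give
$$\langle|Q_{ij}|\rangle\le4\langle z|e|\rangle\langle u|y|^3\rangle\le4\cdot\tau\delta\,(2\delta\sqrt X)^{1/2}\cdot\delta^{-1/2}X^{3/4}\le6\tau\delta X.$$

For $P$, put $\bar y=\langle y\rangle$. Since $(y_i^3-y_j^3)(y_i-y_j)\ge(y_i-y_j)^4/4$, Jensen's inequality gives
$$\langle P_{ij}\rangle\ge\tfrac14\delta^3\langle(y-\bar y)^4\rangle+2\delta\langle uzy^4\rangle.$$
We have $\delta\bar y=m-\langle zy\rangle$ and $\langle zy\rangle^4\le\tau^4\delta^4\langle y^4\rangle\le\tau^4\delta^2X$. Also $u^2\le\delta^2+2uz$. Hence
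$$X\le8\delta^2\langle(y-\bar y)^4\rangle+8\delta^2\bar y^4+2\langle uzy^4\rangle\le\frac{32\langle P_{ij}\rangle}\delta+\frac{64m^4}{\delta^2}+64\tau^4X.$$
Since $64\tau^4\le1/2$, it follows that $\langle P_{ij}\rangle\ge\delta X/64-2m^4/\delta$. By the choice of $\tau$,
$$I\le-2\kappa\big(\lambda\langle P_{ij}\rangle-\Lambda\langle|Q_{ij}|\rangle\big)\le-\kappa\lambda\delta X/64+4\kappa\lambda m^4/\delta.$$

*Games: the higher-order terms.* Using $\langle uy^2\rangle\le\sqrt X$, $u\le2$, (EQ 7) and (EQ 9), we get
$$\mathbf E\langle u_iy_i^2u_j^2U_{ij}^2\rangle\le C\big[\langle uy^2\rangle\langle u^2\rangle+\langle u^3y^4\rangle\langle u^2\rangle+\langle uy^2\rangle\langle u^2e^2\rangle\big]\le C(\delta^3+\delta X),$$
$$\mathbf E\langle u_iu_j^4U_{ij}^4\rangle\le C\big[\langle u\rangle\langle u^4\rangle+\langle ue^4\rangle\langle u^4\rangle+\langle u\rangle\langle u^4e^4\rangle\big]\le C(\delta^3+\delta X).$$
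So these terms contribute at most $C\kappa^2(\delta^3+\delta X)$. The second estimate also shows that $\mathbf EX^+\le C(X+\delta^2)$.

*Aging and turnover.* We have $1/u=w/(1+\delta w)$, where $w=1/z=1/s+\gamma\delta g$. So one more game increases $1/u$ by at most $\gamma\delta\le2/u$, and increases $u^{-3}$ by at most $27\gamma\delta u^{-2}$. Since $V=\langle e^4/u^3\rangle$, aging adds at most $27\gamma\delta X^+$. Retirements only remove terms. Arrivals add at most $\mathbf E\eta^4/(Gs^3)\le B\delta^3$ in expectation.

Now fix $\kappa$ small, and then $\gamma$ small compared with $\kappa$. The estimates combine to give
$$\mathbf EV_{t+1}\le\mathbf EV_t-c\delta\,\mathbf EX_t+C\delta^3+C\,\mathbf Em_t^4/\delta. \tag{11}$$

*The common offset.* Games preserve $m$. Therefore $m_{t+1}=(1-1/G)m_t+\zeta$, where $G\zeta$ is the newcomers' mean value of $\eta$ minus the retirees' mean value of $e^+-m_t$. Given everything before step 3, $\zeta$ has mean zero. Moreover,
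$$\mathbf E\zeta^4\le CG^{-4}(s^4+\mathbf EX_t^+).$$
By (EQ 10) and the inequality $8m^2\zeta^2\le m^4/(2G)+32G\zeta^4$,
$$\mathbf Em_{t+1}^4\le\Big(1-\frac1{2G}\Big)\mathbf Em_t^4+CG^{-3}(s^4+\delta^2+\mathbf EX_t).$$
Sum this and (EQ 11) over $t<T$. With an $O(1)$ term independent of $T$, we obtain
$$\sum_{t<T}\mathbf EX_t\le O(1)+CT\delta^2+\frac C{(G\delta)^2}\sum_{t<T}(s^4+\delta^2+\mathbf EX_t).$$
Here $(G\delta)^{-2}\le1/G$ and $s^4/(G\delta)^2\le\delta^4$. For large $C_0$, the terms $\mathbf EX_t$ on the right are absorbed by the left. The time average of $\mathbf EX_t$ is thus at most $C\delta^2$ in the limit, and (EQ 9) gives $\mathcal E_2\le C\delta^2$. □

## 5 Giving Up One of the Principles

**Theorem 6** *There is a fair system with $\mathcal E_1\le C\log(s^2G)/G$. There is also a conservative system with the same bound.*

Both systems use step 2 to make the mean rating equal to the mean entry rating of the current players. Call this *recentering*. Theorem 2 allows such shifts, so they do not by themselves account for the improvement.

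### 5.1 *Fair but not conservative*

As in Glicko [Glic99], each player gets a personal stake that decreases with experience. With new constants $A\ge1$ and $\gamma>0$, put
$$w(g)=A/s^2+\gamma\min(g,G),\qquad k_i=1/w_i,\qquad R_i\leftarrow R_i+k_iU_{ij}.$$

**Proof of the first statement.** Since at most $b$ players share an experience,
$$\langle k\rangle\le\bar k:=\frac1G\sum_{g<G}\frac1{w(g)},\qquad\max_iw_i\le3\langle w\rangle.$$
Let $V=\min_a\langle w(e-a)^2\rangle$, and let $a$ be the minimizer. It is the $w$-weighted mean of the errors, so $(a-m)^2\le3\varepsilon$ and $\langle(e-a)^2\rangle\le4\varepsilon$.

Take $A$ large. Then (EQ 7) gives, conditionally on the past,
$$\mathbf E\langle w(e^+-a)^2\rangle-V\le-\lambda\langle(e_i-e_j)^2\rangle+C\langle k_i(1+(e_i-e_j)^2)\rangle\le-\lambda\varepsilon+C\bar k.$$
Put $J=\langle(e^+-e)^2\rangle$ and $W=\langle(e^+-a)^2\rangle\le8\varepsilon+2J$. Again by (EQ 7),
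$$\mathbf EJ\le C(\varepsilon+\bar k),\qquad\mathbf EW\le C(\varepsilon+\bar k). \tag{12}$$

Recentering adds $\sigma=\langle\eta\rangle-m^+$ to every error, where $\langle\eta\rangle$ is the current players' mean entry error. Retirements are independent of entry errors, so $\mathbf E\langle\eta\rangle^2=\mathbf E\eta^2/N$.

We bound the next value of $V$ by evaluating at $a+\sigma$. Aging adds at most $\gamma W$, and retirements remove terms. Since $(a-m^+)^2\le W$, arrivals add in expectation at most
$$\frac A{s^2G}\big(\mathbf E\eta^2+2\,\mathbf E\langle\eta\rangle^2+2\,\mathbf EW\big).$$
Choose $\gamma$ small and $C_0$ large. By (EQ 12),
$$\mathbf EV_{t+1}\le\mathbf EV_t-\tfrac12\lambda\,\mathbf E\varepsilon_t+C(\bar k+1/G).$$
Now average over time, and note that $\bar k\le C\log(s^2G)/G$. □

### 5.2 *Conservative but not fair*

The referee runs the system of §5.1 privately, with ratings $\hat R_i$. The published ratings $R_i$ have the same entry values. Let $Y_i=R_i-\hat R_i$.

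After a game, the referee first updates the private ratings. He then transfers published points between the two opponents until $Y_i=Y_j$. Both sets of ratings are recentered. The published system is conservative.

Keeping separate displayed and internal ratings is a familiar idea; see [Bodw22, §1.5]. The transfers are the pairwise averaging used in gossip algorithms [Boyd06].

**Proof of the second statement.** Let $\bar Y$ and $v$ be the league mean and variance of $Y$. A game gives both players the value
$$Y^+=\tfrac12(Y_i+Y_j)-\tfrac12(k_iU_{ij}+k_jU_{ji}).$$
Since $\langle(Y_i-\bar Y)(Y_j-\bar Y)\rangle\le0$, the first term has expected mean square at most $v/2$ about $\bar Y$. The second term has mean square at most $J$, computed in the private system. Hence
$$\mathbf Ev^+\le\tfrac32\cdot\tfrac12\,\mathbf Ev+3\,\mathbf EJ.$$
After recentering, $\langle Y\rangle=0$. Newcomers have $Y=0$, so turnover cannot increase the variance. Thus $\mathbf Ev_{t+1}\le\frac34\mathbf Ev_t+3\,\mathbf EJ_t$.

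By (EQ 12) and the first statement, the long-run average of $\mathbf Ev_t$ is at most $C\log(s^2G)/G$. Finally, the published value of $\varepsilon$ is at most $2v$ plus twice the private value. □

## 6 Conclusions: What a League Designer Must Choose

Consider a league in which everyone enters at the same rating, so that $s=1$. Either principle alone allows a typical rating error of order at most $\sqrt{(\log G)/G}$. With both, the best possible order is $G^{-1/3}$, up to a logarithm. Knowing the true strengths does not help the referee past this barrier. What limits him is the rule by which points must move.

A designer who keeps both principles should let the stake depend on experience, since a constant stake leaves a typical error of order at least $G^{-1/4}$. Smith's idea of multiplying two experience factors is enough to reach the optimal order. The factor in (EQ 8) starts near the entry error $s$ and levels off near $(s/G)^{1/3}$.

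A short provisional period does not remove the price. If $n$ preliminary games give independent entry errors with $s$ of order $n^{-1/2}$, the optimal $\mathcal E_2$ has order $(nG^2)^{-1/3}$. This exceeds $1/G$ by the factor $(G/n)^{1/3}$.

Several matters are left open. The order of $\mathcal E_2$ is determined exactly, but for $\mathcal E_1$ the bounds differ by a factor $(\log G)^{2/3}$, and I have not settled whether any logarithm belongs there. The constants have not been optimized, and players in this model do not learn.

Pairing also matters. The proof of Theorem 2 uses only that any two players meet with conditional probability $O(1/N)$. It does not cover a league that deliberately makes its newcomers play one another.
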